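# Global Flows and Long-Time Profile of the Hamiltonian Dynamics of Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsubara (2023) introduced a Hamiltonian system that moves a negative log-likelihood and a prior together while conserving the minimum free energy. His main theorem asserts a global flow for continuous negative log-likelihoods on a Polish space, under growth, lower-bound and moment conditions. This paper strengthens that theorem in two ways. First, we find the exact domain of the dynamics. On any measurable space, with the equations read pointwise, a flow exists if and only if the normalising constant of the initial posterior is positive and finite. The flow is then unique, global and energy-conserving, and it solves Matsubara's metric equation on his domain. Second, we determine the long-time behaviour of the prior along every such flow. The posterior at time $t$ is at most $1+2/t$ times the prior, where the constant $2$ is optimal, and both approach an explicit curve of probability measures in total variation. For regular $k$-dimensional models with a well-separated maximum likelihood estimator and a positive continuous prior density, they contract at the rate $t^{-1/(k+2)}$, and the rescaled limit is the compactly supported biweight distribution.

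## 1. Introduction

A Bayesian analysis starts from a prior $P$ on a parameter space $\Theta$ and a negative log-likelihood $f$. Its output is the posterior $P_*$, given by

$$
\frac{dP_*}{dP}=\frac{e^{-f}}{Z(f,P)},\qquad Z(f,P):=\int_\Theta e^{-f}\,dP .
$$

This formula requires only that $0<Z(f,P)<\infty$, in which case we call $(f,P)$ *proper*.

Matsubara (2023) observed that $P_*-P$ is the first variation in $f$ of the *minimum free energy*

$$
H(f,P):=-\log Z(f,P)-\int_\Theta f\,dP .
$$

Write $Q_t$ for the posterior of $(f_t,P_t)$. Hamilton's equations for $H$ then read

$$
\frac{d}{dt}f_t=f_t+\frac{e^{-f_t}}{Z(f_t,P_t)},\qquad \frac{d}{dt}P_t=Q_t-P_t . \tag{1}
$$

He formulated them in a metric space $(M,d)$, using the arc fields of Calcaterra and Bleecker (2000). His main result, Theorem 6 of that paper, states that each point of $M$ generates a global flow along which $H$ is constant.

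Three questions remain. The first concerns the domain: $M$ excludes likelihoods that are discontinuous, unbounded or somewhere zero, and even the normal location model with a Cauchy prior. The second concerns global existence, which was deduced from a general theorem that fails as stated (Remark 1). The third is where the flow goes as $t\to\infty$.

We answer all three. A flow of (1), read pointwise, exists precisely when the initial pair is proper, and it is then unique, global and energy-conserving (Theorem 1). It satisfies $Q_t\le(1+2/t)P_t$ (Theorem 2). Finally, $P_t$ is asymptotically equal in total variation to the probability measure proportional to

$$
\big\{\cosh\big((a_t-f_0)^+\big)-1\big\}\,P_0, \tag{2}
$$

where $a_t$ is obtained from the initial pair by inverting a scalar integral (Theorem 3). The error bound has an absolute constant and needs no assumption beyond properness. For regular models it yields a counterpart of the Bernstein–von Mises theorem with a non-Gaussian limit (Corollary 2).

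The closest earlier result is Matsubara's theorem. We know of no subsequent work that enlarges its domain or describes its long-time behaviour. Conservation of energy for concave-convex Hamiltonians in finite dimensions goes back to Rockafellar (1970). Chirco, Malagò and Pistone (2022) derived Lagrangian and Hamiltonian equations from the relative entropy on a finite sample space.

Two ideas in our proofs have precedents elsewhere. For nearly constant $f$, the function $-H$ is approximately $\mathrm{Var}_P(f)/2$, the Hamiltonian of Fisher–Rao geodesics. These geodesics are described by the Hunter–Saxton equation and its generalisation (Lenells, 2007; Khesin et al., 2013). Our $2/t$ bound adapts the one-sided Riccati estimate known for that equation (Zhang and Zheng, 2000). The two-point identity behind (2) is modelled on cross-ratio distortion estimates in one-dimensional dynamics (de Melo and van Strien, 1993). No theorem of these works is used below.

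Section 2 recalls the known result. Section 3 treats existence and conservation of energy, Section 4 treats the long-time behaviour, and Section 5 concludes. The proofs are in the supplement.

## 2. Background

### 2.1. Notations and Terminologies

Unless stated otherwise, $\Theta$ is an arbitrary measurable space. A *state* is a pair $(f,P)$ of a measurable function $f:\Theta\to(-\infty,\infty]$ and a probability measure $P$. We set $e^{-\infty}=0$ and $v^+=\max(v,0)$. The relative entropy of $Q$ from $P$ is $\mathrm{KL}(Q,P)$. At a proper state the negative part of $f$ is integrable, and

$$
H(f,P)=-\mathrm{KL}(P,P_*)\in[-\infty,0].
$$

We write $hP$ for the measure with density $h$ with respect to $P$. Along a curve of states we put

$$
Z_t:=Z(f_t,P_t),\qquad u_t:=e^{-f_t}/Z_t,\qquad Q_t:=u_tP_t .
$$

The total variation norm is $\|\mu\|:=\sup_A|\mu(A)|$. For probability measures $\mu,\mu'$,

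$$
\mu\le\lambda\mu'\quad\Longrightarrow\quad\|\mu-\mu'\|\le1-1/\lambda\le\log\lambda . \tag{3}
$$

### 2.2. System of Minimum Free Energy

Matsubara (2023) takes a Polish space $\Theta$ and a continuous weight $w\ge1$. His domain $M$ consists of the states for which

$$
f\text{ is continuous},\qquad f\ge\log w,\qquad \sup_\Theta f/w<\infty,\qquad \int w\,dP<\infty .
$$

It carries the metric $d((f,P),(g,Q)):=\sup_\Theta|f-g|/w+\int w\,d|P-Q|$. A curve in $M$ solves the *arc Hamilton equation* if, for every $t$,

$$
d\Big((f_{t+s},P_{t+s}),\ (f_t,P_t)+s\,(f_t+u_t,\ Q_t-P_t)\Big)=o(s)\qquad\text{as }s\to0^+ . \tag{4}
$$

His Theorem 6 asserts that (4) has a unique continuous solution on $[0,\infty)$ from each point of $M$, and that this solution conserves $H$.

**Remark 1.** That theorem is derived from his Theorem 4, which claims a global flow for a compatible saddle Hamiltonian with locally Lipschitz first variations. The global part of this claim is false. On $\mathbb R^2$ with the $\ell^1$ metric, $H(x,z)=(z^4-x^4)/4$ satisfies its assumptions. The equations are $\dot x=-z^3$ and $\dot z=-x^3$, and their solution from $(1,-1)$ is $x_t=-z_t=(1-2t)^{-1/2}$. The proof there concatenates local solutions whose lifetimes may have a finite sum. His Theorem 6 is nevertheless true, by Theorem 1 and Proposition 1 below.

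## 3. Flows from Proper States

### 3.1. Definition of Flows

To dispense with the topology and the weight, we read (1) at each point and on each measurable set.

**Definition 1 (Flow).** Let $0<T\le\infty$. A curve of states $(f_t,P_t)_{0\le t<T}$ is a *flow* if it is proper for $0<t<T$, if $f_t(\theta)=\infty$ whenever $f_0(\theta)=\infty$, and if

$$
f_t(\theta)=f_0(\theta)+\int_0^t\big(f_s(\theta)+u_s(\theta)\big)\,ds,\qquad
P_t(A)=P_0(A)+\int_0^t\big(Q_s(A)-P_s(A)\big)\,ds \tag{5}
$$

for all $t<T$, all $\theta$ with $f_0(\theta)<\infty$, and all measurable $A$. The integrands are required to be Lebesgue integrable on $(0,t)$. The flow is *global* if $T=\infty$.

The definition assumes neither that the initial state is proper nor that $Z_t$ is continuous.

### 3.2. Existence of Flows and Conservation of Energy

**Theorem 1 (Exact Domain).** *A flow from a state $(f_0,P_0)$ exists on some interval if and only if the state is proper. In that case the following hold.*

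1. *There is a global flow from $(f_0,P_0)$, and every flow from this state is a restriction of it.*
2. *$H(f_t,P_t)=H(f_0,P_0)$ in $[-\infty,0]$ for all $t\ge0$.*
3. *There are $C^1$ functions $F_t:\mathbb R\to\mathbb R$ with $F_t'>0$ such that, on $\{f_0<\infty\}$,*
$$
f_t=F_t(f_0),\qquad \frac{dP_t}{dP_0}=\frac1{F_t'(f_0)} .
$$
*On $\{f_0=\infty\}$ we have $dP_t/dP_0=e^{-t}$.*

*Proof.* See Appendices A.1–A.4. ∎

Item 3 supplies further invariants. If $\Theta=\mathbb R^k$ and $f_0$ is finite and differentiable, then the whole vector field $(dP_t/dP_0)\nabla f_t$ is conserved. The next result shows that nothing is lost on the original domain.

**Proposition 1.** *In the setting of Section 2.2, let $(f_0,P_0)\in M$. The flow of Theorem 1 stays in $M$ and is the unique $d$-continuous solution of (4) from $(f_0,P_0)$.*

*Proof.* See Appendix A.5. ∎

### 3.3. Comparison of Prior and Posterior

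When $H$ is finite, $-H(f_t,P_t)$ is the total mass of the non-negative *energy measure*

$$
\mathcal E_t:=(u_t-1-\log u_t)\,P_t .
$$

**Theorem 2 (Uniform Bounds).** *Let $(f_0,P_0)$ be proper.*

1. *For every $t>0$ we have $u_t\le1+2/t$ on $\Theta$. Hence*
$$
Q_t\le(1+2/t)P_t,\qquad\|Q_t-P_t\|\le\frac2{t+2}.
$$
*For no $c<2$ does $Q_t\le(1+c/t)P_t$ hold for all flows and all $t>0$.*
2. *If $H(f_0,P_0)$ is finite, there is a measure $\mathcal E_\infty$ of mass $-H(f_0,P_0)$ such that $\|\mathcal E_t-\mathcal E_\infty\|\le4/t^2$ for all $t>0$.*

*Proof.* See Appendix A.6. ∎

**Remark 2.** The prior and the posterior merge in total variation although $\mathrm{KL}(P_t,Q_t)$ never changes. Item 1 also shows that an unbounded likelihood becomes bounded at once. Moreover, a state can have an infinite past only if $P_*=P$.

## 4. Long-Time Behaviour

Throughout this section $(f_0,P_0)$ is proper, and $m\in[-\infty,\infty)$ is the essential infimum of $f_0$ under $P_0$.

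### 4.1. Asymptotic Profile

Let $\psi(v):=\cosh(v^+)-1$. For real $a>m$, define

$$
N(a):=\int\psi(a-f_0)\,dP_0,\qquad \Pi_a:=\frac{\psi(a-f_0)}{N(a)}\,P_0,\qquad \tau(a):=\int_a^\infty\frac{dr}{N(r)} .
$$

Since $\psi(v)\le e^v$, we have $0<N(a)<\infty$. Thus $\Pi_a$ is a probability measure carried by $\{f_0<a\}$.

**Proposition 2.** *The map $\tau$ is a decreasing bijection from $(m,\infty)$ onto $(0,\infty)$, and $\tau\le1/N$. Its inverse $a_t:=\tau^{-1}(t)$ satisfies*

$$
\|\Pi_{a_s}-\Pi_{a_t}\|\le2\,|\log(t/s)|\qquad\text{for all }s,t>0 .
$$

*Proof.* See Appendix B.1. ∎

The curve $\Pi_{a_t}$ is the one announced in (2). It describes the flow for large $t$.

**Theorem 3 (Long-Time Profile).** *There is an absolute constant $C$ such that, for every measurable space, every proper initial state and every $t>0$,*

$$
\|P_t-\Pi_{a_t}\|\le C\big(t^{-1/2}+\varepsilon_t\big),\qquad
\varepsilon_t:=\frac1t\int_0^t\min\big\{1,\ Z_0(e^{a_s}-e^m)\big\}\,ds .
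$$

*Moreover, $\varepsilon_t\to0$ as $t\to\infty$. Hence both $\|P_t-\Pi_{a_t}\|$ and $\|Q_t-\Pi_{a_t}\|$ tend to zero.*

*Proof.* See Appendices B.2 and B.3. ∎

The speed at which $\varepsilon_t$ vanishes depends on the initial state. The theorem includes unbounded likelihoods, for which $m=-\infty$, and states of infinite energy.

**Corollary 1.** *As $t\to\infty$, we have $a_t\downarrow m$ and $P_t(f_0<a_t)\to1$. The measures $P_t$ converge in total variation if and only if $P_0(f_0=m)>0$, and the limit is then $P_0(\,\cdot\mid f_0=m)$.*

*Proof.* See Appendix B.4. ∎

### 4.2. Illustration for Regular Models

**Assumption 1.** The space is $\Theta=\mathbb R^k$. There are a point $\hat\theta$ with $f_0(\hat\theta)<\infty$ and a positive definite matrix $J$ such that

1. $f_0(\hat\theta+h)=f_0(\hat\theta)+\frac12h^\top Jh+o(|h|^2)$ as $h\to0$;
2. $\inf_{|\theta-\hat\theta|>r}f_0(\theta)>f_0(\hat\theta)$ for every $r>0$;
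3. $P_0$ has a Lebesgue density $p_0$ that is continuous and positive at $\hat\theta$.

Let $B(z):=((1-|z|^2)^+)^2$ and $\omega_k:=\int_{\mathbb R^k}B(z)\,dz=2\pi^{k/2}/\Gamma(k/2+3)$. The density $B/\omega_k$ is the biweight kernel.

**Corollary 2.** *Suppose Assumption 1, and set*

$$
r_t:=\left(\frac{8\sqrt{\det J}}{(k+2)\,\omega_k\,p_0(\hat\theta)\,t}\right)^{1/(k+2)} .
$$

*If $\theta_t$ has law $P_t$ or $Q_t$, then the law of $J^{1/2}(\theta_t-\hat\theta)/r_t$ converges in total variation to the distribution with density $B/\omega_k$ as $t\to\infty$.*

*Proof.* See Appendix B.4. ∎

Matsubara (2023, Section 4.4) simulated the flow up to $t=3$ for the normal and Cauchy location models, with datum $5$ and a standard normal prior. Both satisfy Assumption 1 with $\hat\theta=5$, and with $J=1$ and $J=2$ respectively. In both examples the prior therefore contracts to $5$ at the rate $t^{-1/3}$, with limiting density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$.

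## 5. Conclusion

The Hamiltonian dynamics of Bayesian inference is defined exactly where the posterior is defined, and it runs for all positive time while conserving the minimum free energy. Outside the space $M$, the equations hold in the pointwise sense of Definition 1. Despite the conservation law, the dynamics acts as an optimiser: it drives the prior to the essential minimum of the initial negative log-likelihood along an explicit profile. We do not claim that the error bound in Theorem 3 has optimal order, and determining that order is a natural next question.

---

# Supplementary Material

Appendix A reduces the system to a scalar fixed-point problem and proves the results of Section 3. Appendix B proves those of Section 4.

## Appendix A. Proofs for Results in Section 3

### A.1. A Scalar Equation

Fix $T<\infty$ and a positive integrable function $b$ on $[0,T]$, which will play the role of $1/Z_t$. Consider

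$$
\partial_tF_t(x)=F_t(x)+b_te^{-F_t(x)},\qquad F_0(x)=x\in\mathbb R . \tag{S1}
$$

**Lemma 1.** *Equation (S1) has a unique absolutely continuous solution on $[0,T]$. It is jointly continuous, strictly increasing in $x$, and satisfies*

$$
xe^t\le F_t(x)\le e^t\Big(x^++\int_0^Tb_s\,ds\Big). \tag{S2}
$$

*If $b=e^\beta$ with $\beta$ continuous, then:*

*(a) there is $\kappa>0$ such that $F_t(x)\ge\log(\kappa t)$ for all $x$ and all $0<t\le T$;*

*(b) if $\tilde F$ corresponds to another continuous $\tilde\beta$, then $|F_t(x)-\tilde F_t(x)|\le e^t\sup_{s\le t}|\beta_s-\tilde\beta_s|$.*

*Proof.* Carathéodory's theorem gives unique local solutions, which depend continuously on $x$ and do not cross. The function $e^{-t}F_t$ increases, which gives the lower bound in (S2). For $x\ge0$ we thus have $F\ge0$ and $\partial_tF\le F+b$, which gives the upper bound. For $x<0$, use $F_t(x)\le F_t(0)$. These bounds exclude blow-up.

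For (a), the function $Y=e^F$ solves $\dot Y=Y\log Y+b$. Let $b_*:=\min b>0$, and choose $y_*>0$ such that $y\log y\ge-b_*/2$ on $(0,y_*]$. Then $\dot Y\ge b_*/2$ whenever $Y\le y_*$. Hence $Y_t\ge\min(y_*,b_*t/2)\ge\kappa t$ with $\kappa:=\min(y_*/T,b_*/2)$.

For (b), let $\epsilon$ be the supremum and let $\Delta=F-\tilde F$. At any time $s\le t$ with $\Delta_s>\epsilon$, we have $\beta_s-F_s<\tilde\beta_s-\tilde F_s$ and so $\dot\Delta_s\le\Delta_s$. Since $\Delta_0=0$, it follows that $\Delta_t\le\epsilon e^t$. The other inequality is symmetric. ∎

Define

$$
\rho_t(x):=\exp\int_0^t\big(b_se^{-F_s(x)}-1\big)\,ds,\qquad \zeta_t(x):=\exp\Big(-t-\int_0^tF_s(x)\,ds\Big),
$$

and put $F_t(\infty):=\infty$ and $\rho_t(\infty):=e^{-t}$. Integrating (S1) gives $e^{-F_t(x)}\rho_t(x)=\zeta_t(x)e^{-x}$ for real $x$.

Let $\nu$ be the image of $e^{-f_0}P_0$ under $f_0$. It is a measure on $\mathbb R$ of mass $Z_0$, and it satisfies $\nu([0,\infty))\le1$ and $\int x^+d\nu\le1$. We have

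$$
\int_\Theta e^{-F_t(f_0)}\rho_t(f_0)\,dP_0=\int_{\mathbb R}\zeta_t\,d\nu . \tag{S3}
$$

### A.2. Proof of Theorem 1: Existence and Item 3

Let the initial state be proper. For $\beta\in C[0,T]$, take $b=e^\beta$ and define

$$
(\mathcal T\beta)_t:=-\log\int\zeta_t\,d\nu .
$$

By Lemma 1(a), the positive function $\zeta$ is bounded on $[0,T]\times\mathbb R$. As $\nu$ is finite and non-zero, $\mathcal T\beta\in C[0,T]$. By Lemma 1(b),

$$
|(\mathcal T\beta)_t-(\mathcal T\tilde\beta)_t|\le\sup_x|\log\zeta_t(x)-\log\tilde\zeta_t(x)|\le e^T\int_0^t\sup_{r\le s}|\beta_r-\tilde\beta_r|\,ds .
$$

Thus $\mathcal T^n$ has Lipschitz constant at most $(Te^T)^n/n!$, and $\mathcal T$ has a unique fixed point. By uniqueness, the fixed points for different $T$ agree, and they define $\beta\in C[0,\infty)$.

For this $\beta$, set $f_t:=F_t(f_0)$ and $P_t:=\rho_t(f_0)P_0$. By (S3), $\int e^{-f_t}dP_t=e^{-\beta_t}$. Now integrate the identity

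$$
e^t\rho_t(f_0)=1+\int_0^te^s\,e^{\beta_s-f_s}\rho_s(f_0)\,ds
$$

against $P_0$. Tonelli's theorem gives $e^tP_t(\Theta)=1+\int_0^te^sds=e^t$. Hence $(f_t,P_t)$ is a proper state with $Z_t=e^{-\beta_t}$.

The first equation in (5) is (S1). The second follows from $\partial_t\rho_t(f_0)=(u_t-1)\rho_t(f_0)$ and Fubini's theorem. So the curve is a global flow. Finally, the variational equation of (S1) gives $F_t'=1/\rho_t$, which proves item 3. ∎

### A.3. Proof of Theorem 1: Necessity and Uniqueness

Take any flow from any state, and let $[0,T]$, with $T>0$, lie in its time interval. Since $Z_T>0$, some $\theta$ has $f_0(\theta)<\infty$. At this point $s\mapsto f_s(\theta)$ is continuous and $s\mapsto u_s(\theta)$ is integrable. Hence $b_s:=1/Z_s$ is integrable on $(0,T]$. Lemma 1 for this $b$ gives $f_t=F_t(f_0)$.

Next we identify $P_t$. On $\Theta_n:=\{f_0\ge-n\}$, (S2) gives $|u_s-1|\le\lambda_s:=1+b_s\exp(ne^T)$, and $\lambda$ is integrable. Let $R_t$ be the restriction of $P_t-\rho_t(f_0)P_0$ to $\Theta_n$. Then $|R_t|(\Theta)$ is bounded on $[0,T]$ by some constant $c_n$, and

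$$
R_t(A)=\int_0^t\int_A(u_s-1)\,dR_s\,ds .
$$

Induction gives $|R_t|(\Theta)\le c_n(\int_0^t\lambda_s\,ds)^j/j!$ for every $j$, so $R_t=0$. Letting $n\to\infty$ yields $P_t=\rho_t(f_0)P_0$. By (S3), $Z_t=\int\zeta_t\,d\nu$ for all $t\in[0,T]$, including $t=0$.

For $x\ge0$ we have $\zeta_t(x)\le1$. For $x<0$, (S2) gives $F_s(x)\le c:=e^T\int_0^Tb_s\,ds$, and so $\zeta_t(x)\le e^{(1+c)T}\zeta_T(x)$. Because $Z_T<\infty$, these two bounds give a $\nu$-integrable majorant of the family $(\zeta_t)_{t\le T}$. Because $Z_T>0$, the measure $\nu$ is non-zero.

Therefore $Z_t$ is finite, positive and continuous on $[0,T]$. In particular, the initial state is proper. Moreover, $-\log Z$ is a continuous fixed point of $\mathcal T$, so the flow coincides on $[0,T]$ with the one constructed in A.2. ∎

### A.4. Proof of Theorem 1: Conservation of Energy

From now on $F$, $\rho$, $\zeta$ and $\beta$ belong to the global flow from a proper state. Put

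$$
G_t(x):=F_t(x)-\beta_t,\qquad g_t:=G_t(f_0)=-\log u_t,\qquad K_t:=\mathrm{KL}(Q_t,P_t),
$$

and let $\phi(v):=v+e^{-v}-1\ge0$ and $\ell(t):=\log(1+2/t)$. As in Section 4, $m$ is the essential infimum of $f_0$.

**Lemma 2.** *The function $G$ is continuous on $[0,\infty)\times\mathbb R$ and $C^1$ on $(0,\infty)\times\mathbb R$. For $t>0$ the following hold.*

*(a) $\partial_tG_t=\phi(G_t)+K_t\ge0$ and $\partial_xG_t=1/\rho_t$.*

*(b) $G_t(x)\ge-\ell(t)$ for all $x$, and $G_t(x)\le0$ for some real $x\ge m$.*

*(c) $\int_t^\infty K_s\,ds\le\ell(t)$ and $\int_0^\infty K_s\,ds\le\log(81/4)$.*

*Proof.* (a) We have $\partial_t\zeta_t=-(1+F_t)\zeta_t$. For $t$ in a compact subset of $(0,\infty)$, Lemma 1 bounds its absolute value by a constant multiple of $1+x^+$, which is $\nu$-integrable. Hence $\beta$ is $C^1$ on $(0,\infty)$, with

$$
\dot\beta_t=\int(1+f_t)\,dQ_t=1+\beta_t-K_t .
$$

Subtracting this from (S1) gives the first formula. The second is $F_t'=1/\rho_t$.

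(b) Fix $x$ and let $y_s:=e^{-G_s(x)}-1$. If $y_t>0$, then $y_s>0$ on $[0,t]$ by monotonicity. For $y\ge0$,

$$
y-\log(1+y)=\int_0^y\frac{v}{1+v}\,dv\ge\frac{y^2}{2(1+y)} .
$$

Part (a) therefore gives

$$
\dot y_s=-(1+y_s)\big(y_s-\log(1+y_s)+K_s\big)\le-y_s^2/2 . \tag{S4}
$$

Thus $1/y_t\ge t/2$, which is the lower bound. For the second claim, $\int u_t\,dP_t=1$ forces $P_t(g_t\le0)>0$. Hence $P_0(g_t\le0)>0$, and the set $\{g_t\le0\}$ contains a point at which $m\le f_0<\infty$.

(c) Given $T>t$, choose $x$ with $G_T(x)\le0$. Then $\int_t^TK_s\,ds\le G_T(x)-G_t(x)\le\ell(t)$. In addition, $K_s=\int\log u_s\,dQ_s\le\ell(s)$. Hence

$$
\int_0^\infty K_s\,ds\le\int_0^1\ell(s)\,ds+\ell(1)=\log(27/4)+\log3=\log(81/4). \qquad ∎
$$

*Proof of Theorem 1, item 2.* If $P_0(f_0=\infty)>0$, then $P_t(f_t=\infty)>0$ and $H(f_t,P_t)=-\infty$ for all $t$. Suppose instead that $f_0<\infty$ almost surely. Since $\int e^{-g_t}dP_t=1$,

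$$
-H(f_t,P_t)=\int g_t\,dP_t=\int\phi(g_t)\,\rho_t(f_0)\,dP_0 .
$$

Lemma 2(a) and $\phi'(v)=1-e^{-v}$ give

$$
\partial_t\big(\phi(g_t)\rho_t(f_0)\big)=-K_t\,(u_t-1)\,\rho_t(f_0) . \tag{S5}
$$

The right side has $P_0$-integral zero and $L^1(P_0)$-norm at most $2K_t$, which is integrable on $(0,\infty)$. Integrate (S5) over $(0,t)$ and then against $P_0$. Fubini's theorem yields $H(f_t,P_t)=H(f_0,P_0)$, whether this value is finite or not. ∎

### A.5. Proof of Proposition 1

Fix $T<\infty$ and let $\bar b:=\max_{[0,T]}e^\beta$. Since $f_0\ge0$, (S2) gives, for $t\le T$,

$$
f_0\le f_t\le e^T(f_0+\bar bT),\qquad u_t\le\bar b,\qquad \rho_t(f_0)\le e^{\bar bT}.
$$

The function $f_t=F_t(f_0)$ is continuous, so $(f_t,P_t)\in M$.

These bounds also show that $\partial_tf_t/w$, $\partial_te^{-f_t}$ and $\partial_t\rho_t(f_0)$ are bounded on $[0,T]\times\Theta$. Hence $t\mapsto f_t$ is continuous in the weighted uniform norm, while $t\mapsto u_t$ and $t\mapsto\rho_t(f_0)$ are continuous in the uniform norm. Both the curve and its velocity $(f_t+u_t,\ (u_t-1)\rho_t(f_0)P_0)$ are therefore continuous in the norm that induces $d$. Thus (5) implies (4).

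Conversely, take a $d$-continuous solution of (4). If $f,g\ge\log w$, then $|e^{-f}-e^{-g}|\le|f-g|/w$. It follows that $Z_t$, $u_t(\theta)$ and $Q_t(A)$ are continuous in $t$. By (4), the continuous real functions $f_t(\theta)$ and $P_t(A)$ have right derivatives $f_t(\theta)+u_t(\theta)$ and $Q_t(A)-P_t(A)$. A continuous function with a continuous right derivative is $C^1$, so (5) holds. Uniqueness now follows from Theorem 1. ∎

### A.6. Proof of Theorem 2

The inequalities in item 1 follow from Lemma 2(b) and (3).

For optimality, take $\Theta=\{1,2\}$, $f_0=(0,1)$ and $P_0=(\epsilon,1-\epsilon)$, and let $y_t:=u_t(1)-1$. If $\epsilon=0$, then $K\equiv0$ and $y_0=e-1$. The equality in (S4) then gives $y_t\downarrow0$ and $(1/y_t)'\to1/2$, so $ty_t\to2$. Given $c<2$, choose $t$ with $ty_t>c$. In this example the system is a smooth ordinary differential equation, so the strict inequality persists for small $\epsilon>0$. For such $\epsilon$ we have $P_t(\{1\})>0$ and $Q_t(\{1\})>(1+c/t)P_t(\{1\})$.

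For item 2, note that $\mathcal E_t=\phi(g_t)P_t$. For $t'>t$, (S5) gives

$$
\|\mathcal E_{t'}-\mathcal E_t\|\le\int_t^{t'}K_s\,\|Q_s-P_s\|\,ds\le\frac{2\,\ell(t)}{t+2}\le\frac4{t^2}.
$$

So $\mathcal E_t$ is Cauchy in total variation, and its limit has the stated properties. ∎

## Appendix B. Proofs for Results in Section 4

### B.1. Proof of Proposition 2

By dominated convergence, $N$ is $C^1$ and

$$
N'(a)=\int\sinh\big((a-f_0)^+\big)\,dP_0\ge N(a).
$$

Hence $N(a+r)\ge e^rN(a)$ for $r\ge0$. This gives $\tau(a)\le1/N(a)$ and $\tau(\infty)=0$. If $m$ is finite, then $N(a)\le\psi(a-m)$. If $m=-\infty$, then $N$ is bounded on $(-\infty,0]$. In either case $\tau(a)\to\infty$ as $a\downarrow m$. So $\tau$ is a decreasing bijection, and $\dot a_t=-N(a_t)$.

The function $\sqrt{N(a)}$ is the $L^2(P_0)$-norm of $\sqrt2\sinh((a-f_0)^+/2)$, which is non-negative and convex in $a$. Hence $\sqrt N$ is convex, and its tangent line at $a$ gives

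$$
\tau(a)\le\int_0^\infty\Big(\sqrt{N(a)}+\frac{rN'(a)}{2\sqrt{N(a)}}\Big)^{-2}dr=\frac2{N'(a)} .
$$

Therefore $\frac d{dt}\log N(a_t)=-N'(a_t)\ge-2/t$. For $s<t$ we have $a_t<a_s$, so

$$
\Pi_{a_t}\le\frac{N(a_s)}{N(a_t)}\,\Pi_{a_s}\le(t/s)^2\,\Pi_{a_s}.
$$

Now apply (3). ∎

### B.2. Two Lemmas for Theorem 3

The first lemma is an exact identity for two trajectories of (S1). It is the source of the hyperbolic cosine in the profile.

**Lemma 3.** *For real $x<\xi$, let $D_s:=G_s(\xi)-G_s(x)>0$ and*

$$
\Lambda_t(x,\xi):=\int_0^t\big(D_s\coth(D_s/2)-2\big)\,ds .
$$

*Then*

$$
\psi(D_t)\,\rho_t(x)\,\rho_t(\xi)=e^{\Lambda_t(x,\xi)}\,\psi(\xi-x),\qquad 0\le\Lambda_t(x,\xi)\le\int_0^t\min\big(D_s,\ D_s^2/6\big)\,ds .
$$

*Proof.* Write $p=e^{-G_s(x)}$ and $q=e^{-G_s(\xi)}$. Then $\dot D=D-(p-q)$ and

$$
(\log\psi)'(D)=\coth(D/2)=\frac{p+q}{p-q}.
$$

The logarithmic derivative of $\psi(D_s)\rho_s(x)\rho_s(\xi)$ is therefore

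$$
D\coth(D/2)-(p+q)+(p-1)+(q-1)=D\coth(D/2)-2 .
$$

Integration gives the identity. The bounds follow from $1\le v\coth v\le1+\min(v,v^2/3)$ for $v>0$. ∎

The second lemma bounds $\Lambda_t$ independently of the length of the time interval.

**Lemma 4.** *Let $x<\xi$ be real, $0<\delta\le1$ and $G_t(\xi)\le\delta$. Then*

$$
\Lambda_t(x,\xi)\le\delta+150\,Z_0(e^\xi-e^x).
$$

*Proof.* Put $h:=\frac{81}4Z_0(e^\xi-e^x)$ and

$$
U_s:=G_s(\xi)^+,\qquad V_s:=\min(G_s(\xi),0)-\min(G_s(x),0).
$$

Then $D_s\le U_s+V_s$, so Lemma 3 gives $\Lambda_t\le\frac13\int_0^t(U_s^2+V_s^2)\,ds$.

*The term $U$.* For $s\le t$ we have $0\le U_s\le\delta\le1$. Since $\phi(v)\ge v^2/3$ on $[0,1]$, Lemma 2(a) gives $U_s^2/3\le\dot U_s$ for almost every $s\le t$. Hence $\frac13\int_0^tU_s^2\,ds\le\delta$.

*The term $V$.* Lemma 2(a) gives $\partial_s(G_s-\log\rho_s)=G_s+K_s$. As $e^{G_0(z)}=Z_0e^z$, we obtain

$$
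\partial_ze^{G_s(z)}=\frac{e^{G_s(z)}}{\rho_s(z)}=Z_0e^z\exp\int_0^s\big(G_r(z)+K_r\big)\,dr .
$$

If $G_s(z)\le0$, then $G_r(z)\le0$ for all $r\le s$, and Lemma 2(c) bounds the right side by $\frac{81}4Z_0e^z$. Integrating over $\{z\in[x,\xi]:G_s(z)\le0\}$ yields

$$
e^{\min(G_s(\xi),0)}-e^{\min(G_s(x),0)}\le h .
$$

Together with Lemma 2(b), this gives $e^{V_s}-1\le h(1+2/s)$. Lemma 2(b) also gives $V_s\le2/s$. Therefore

$$
V_s\le\log(1+4h/s)\quad\text{for }s\le2,\qquad V_s\le\min(2h,2/s)\quad\text{for }s\ge2 .
$$

We have

$$
\int_0^\infty\log^2(1+1/s)\,ds=\int_0^\infty\frac{2v\,dv}{e^v-1}=\frac{\pi^2}3,\qquad \int_0^\infty\min(2h,2/s)^2\,ds=8h .
$$

Hence $\frac13\int_0^tV_s^2\,ds\le\frac13(4\pi^2/3+8)\,h\le150\,Z_0(e^\xi-e^x)$. ∎

### B.3. The Main Proof of Theorem 3

Write $\eta(a):=Z_0(e^a-e^m)$. By Proposition 2, $\eta(a_s)$ decreases to zero as $s\to\infty$, so $\varepsilon_t\to0$. Below, $C$ denotes absolute constants whose value may change from line to line.

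*Step 1: a moving level.* For $t\ge1$, put $\delta_t:=t^{-1/2}$. The function $G_t$ is continuous and strictly increasing, and it tends to infinity by (S2). By Lemma 2(b), there is a unique $\xi_t>m$ with $G_t(\xi_t)=\delta_t$. The implicit function theorem and Lemma 2(a) give

$$
\dot\xi_t=-\big(\phi(\delta_t)+K_t+\delta_t^3/2\big)\,\rho_t(\xi_t). \tag{S6}
$$

Apply Lemma 3 with $x=f_0(\theta)$ and $\xi=\xi_t$. We obtain the identity of measures

$$
\rho_t(\xi_t)\,\psi(\delta_t-g_t)\,P_t=N(\xi_t)\,e^{\Lambda_t(f_0,\xi_t)}\,\Pi_{\xi_t}, \tag{S7}
$$

where both sides vanish outside $\{f_0<\xi_t\}$. Define

$$
I_t:=\int\psi(\delta_t-g_t)\,dP_t,\qquad W_t:=\int e^{\Lambda_t(f_0,\xi_t)}\,d\Pi_{\xi_t}.
$$

Taking total masses in (S7) and using Lemma 4, we find

$$
\rho_t(\xi_t)\,I_t=N(\xi_t)\,W_t,\qquad 1\le W_t\le\exp\big(\delta_t+150\,\eta(\xi_t)\big). \tag{S8}
$$

The function $u\mapsto\psi(\delta+\log u)$ vanishes on $[0,e^{-\delta}]$ and equals $(e^\delta u+e^{-\delta}/u)/2-1$ beyond this interval. It is therefore convex, and Jensen's inequality gives $I_t\ge\psi(\delta_t)$. On the other hand, $-g_t\le2/t=2\delta_t^2$ by Lemma 2(b). Thus

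$$
\delta_t^2/2\le I_t\le\sup_\Theta\psi(\delta_t-g_t)\le\psi(\delta_t+2\delta_t^2)\le(1+C\delta_t)\,\delta_t^2/2 . \tag{S9}
$$

Since $\Lambda_t\ge0$, (S7)–(S9) imply $\Pi_{\xi_t}\le(1+C\delta_t)W_t\,P_t$. By (3), and because the distance is at most one,

$$
\|P_t-\Pi_{\xi_t}\|\le C\delta_t+150\min\{1,\eta(\xi_t)\}. \tag{S10}
$$

*Step 2: the speed of the level.* Let $\sigma_t:=\tau(\xi_t)$, so that $\xi_t=a_{\sigma_t}$. We show that $\sigma_t$ is close to $t$. By (S6) and (S8),

$$
\dot\sigma_t=v_tW_t,\qquad v_t:=\frac{\phi(\delta_t)+K_t+\delta_t^3/2}{I_t}.
$$

The inequalities $\delta^2/2-\delta^3/6\le\phi(\delta)\le\delta^2/2$ and (S9) give

$$
1-C\delta_t\le v_t\le1+\delta_t+2tK_t .
$$

As $v_t>0$ and $W_t\ge1$, integration over $[1,t]$ gives

$$
\sigma_t\ge t-C\sqrt t . \tag{S11}
$$

For an upper bound, define $S(\sigma):=\int_0^\sigma e^{-150\eta(a_r)}dr$. By (S8),

$$
\frac d{dt}S(\sigma_t)=e^{-150\eta(\xi_t)}\,v_tW_t\le e^{\delta_t}v_t\le1+C\delta_t+CtK_t .
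$$

Lemma 2(c) controls the integral of the last term:

$$
\int_1^tsK_s\,ds=\int_1^tK_s\,ds+\int_1^t\int_r^tK_s\,ds\,dr\le2+2\log t\le4\sqrt t .
$$

It remains to bound the initial value $S(\sigma_1)\le\sigma_1$. For $x<\xi_1$ and $s\le1$, we have $G_s(\xi_1)-G_s(x)\le1+\ell(s)$. Lemma 3 therefore gives $W_1\le27e/4$. Also $\rho_1\ge e^{-1}$ and $I_1\ge1/2$. By Proposition 2 and (S8),

$$
\sigma_1\le\frac1{N(\xi_1)}=\frac{W_1}{\rho_1(\xi_1)I_1}\le\frac{27e^2}2 .
$$

Combining these estimates,

$$
S(\sigma_t)\le t+C\sqrt t . \tag{S12}
$$

*Step 3: conclusion.* Put $\gamma:=t^{-1/2}+\varepsilon_t$. We may assume that $\gamma$ is below a small absolute constant, since otherwise the claimed bound is trivial. In particular, $t\ge1$.

The inequality $e^{-150\eta}\ge1-150\min(1,\eta)$ gives $S(t)\ge t(1-150\varepsilon_t)$. The function $S$ is convex because $\eta(a_r)$ decreases, and $S(0)=0$. So if $\sigma_t\ge t$, then

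$$
S(\sigma_t)\ge\frac{\sigma_t}t\,S(t)\ge\sigma_t(1-150\varepsilon_t).
$$

Together with (S11) and (S12), this proves $|\sigma_t/t-1|\le C\gamma\le1/2$. Proposition 2 now gives

$$
\|\Pi_{\xi_t}-\Pi_{a_t}\|\le2\,|\log(\sigma_t/t)|\le C\gamma .
$$

Since $\sigma_t\ge t/2$, we also have $\min\{1,\eta(\xi_t)\}\le\min\{1,\eta(a_{t/2})\}\le2\varepsilon_t$. Inserting this in (S10) gives $\|P_t-\Pi_{\xi_t}\|\le C\gamma$. The triangle inequality proves the bound for $P_t$, and the statement for $Q_t$ follows from Theorem 2. ∎

### B.4. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The first assertion follows from Proposition 2 and Theorem 3, because $\Pi_a(f_0<a)=1$.

Suppose that $P_0(f_0=m)>0$, so that $m$ is finite. The density of $\Pi_a$ with respect to $P_0$ is proportional to $\psi(a-f_0)/\psi(a-m)$. Almost surely, this ratio lies in $[0,1]$ and tends to the indicator of $\{f_0=m\}$ as $a\downarrow m$. Dominated convergence and Theorem 3 give the stated limit.

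Conversely, a total variation limit of $P_t$ is absolutely continuous with respect to $P_0$. By the first assertion, it is carried by $\{f_0\le m\}$. Hence $P_0(f_0=m)>0$. ∎

*Proof of Corollary 2.* Assumption 1 implies that the initial state is proper, that $m=f_0(\hat\theta)$, and that

$$
f_0(\theta)-m\ge c\min(|\theta-\hat\theta|^2,1)
$$

for some $c>0$. Put $a=m+r^2/2$ and $\theta=\hat\theta+rJ^{-1/2}z$. As $r\to0$,

$$
8r^{-4}\,\psi(a-f_0(\theta))\,p_0(\theta)\longrightarrow p_0(\hat\theta)\,B(z)\qquad\text{for every }z. \tag{S13}
$$

For small $r$, the left side is uniformly bounded and vanishes outside a fixed ball. Hence the convergence holds in $L^1(dz)$, and

$$
N(m+r^2/2)\sim\frac{\omega_k\,p_0(\hat\theta)}{8\sqrt{\det J}}\,r^{k+4}.
$$

Integrating $1/N$ with $da=r\,dr$ gives

$$
\tau(m+r^2/2)\sim\frac{8\sqrt{\det J}}{(k+2)\,\omega_k\,p_0(\hat\theta)}\,r^{-(k+2)} .
$$

Thus $\sqrt{2(a_t-m)}\sim r_t$. By (S13), the density of $J^{1/2}(\theta-\hat\theta)/\sqrt{2(a_t-m)}$ under $\Pi_{a_t}$ converges to $B/\omega_k$ in $L^1$. Dilations act continuously on $L^1$, so the same holds with $r_t$ in the denominator. Theorem 3 transfers the convergence to $P_t$ and $Q_t$. ∎
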